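# The Rank of the MSG Iterates in Stochastic PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of Matrix Stochastic Gradient (MSG) for PCA is governed by the rank of its iterates, which Arora, Cotter and Srebro left unquantified. We determine the average rank up to constant factors for every distribution on the unit ball whose optimal reconstruction error is bounded away from zero. At accuracy $\varepsilon$ it is of order $1/\theta$, where $\theta$ solves $\sum_{j\le k}(\theta-\lambda_j)_+=\varepsilon$ and $\lambda_j$ are the population eigenvalues. No eigengap, minibatch or warm start is needed. We deduce a finite-sample guarantee for capped MSG, with a cap that is optimal up to logarithmic factors.

## 1 Introduction

Principal Component Analysis (PCA) seeks a $k$-dimensional subspace of $\mathbb R^d$ that retains as much variance as possible. When the data are independent draws from an unknown distribution, a method is judged by the time and memory it needs to come within $\varepsilon$ of the best subspace for that distribution.

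Arora, Cotter and Srebro (2013) proposed running projected stochastic gradient ascent on a convex relaxation of this problem. Their method, MSG, needs $O(k/\varepsilon^2)$ iterations in any dimension. The same update has optimal worst-case regret in online PCA (Nie et al., 2016). However, an iterate of rank $k_t$ takes $O(dk_t)$ memory and $O(dk_t^2)$ time to update, and the obvious bound on $k_t$ is only $\min\{d,k+t\}$. Arora et al. observed small ranks in experiments and described their analysis as very difficult. They recommended a hard rank cap $K$, for which they proved no rate. Thus MSG had an accuracy guarantee but no useful cost bound, and capped MSG had the reverse.

Later work controls the rank by changing the algorithm. Mianjy and Arora (2018) add regularizers. Garber (2019, 2020) and Arora and Marinov (2019) show that the projections have low rank given an eigengap, a warm start and large enough minibatches. A separate line of work avoids the relaxation and analyzes Oja's method, which stores exactly $k$ vectors (Allen-Zhu and Li, 2017; Huang et al., 2021). We know of no earlier nontrivial rank bound for the single-sample MSG update.

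In this paper we give matching upper and lower bounds for that update. As the accuracy improves, the rank grows no faster than $k/\varepsilon$, and it levels off at order $1/\lambda_k$. Both bounds hold for each individual distribution, and for spiked spectra we also obtain the leading constant. The main tool is a potential function of the eigenvalue counts, which converts the usual bound on suboptimality into a bound on rank. We then show that capped MSG keeps the rate $\sqrt{k/T}$ once $K$ exceeds $1/\lambda_k$ by a polylogarithmic factor, and that it can fail when $K$ is smaller by a logarithmic factor.

## 2 Problem Setup

Let $x_1,x_2,\dots$ be i.i.d. vectors in $\mathbb R^d$ with $\|x_t\|\le1$. Let $C=\mathbb E[x_tx_t^T]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and write $\langle X,Y\rangle=\operatorname{tr}(XY)$. The relaxed problem is

$$
\text{maximize } \langle C,M\rangle\quad\text{subject to } 0\preceq M\preceq I,\ \ \operatorname{tr}M=k. \tag{2.1}
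$$

It is solved by the projection $M^*$ onto $k$ leading eigenvectors of $C$. The optimal reconstruction error is $L^*=\sum_{j>k}\lambda_j$, which we assume is positive. Informal statements treat $L^*$ as a constant, and the theorems display the dependence on it.

Given nonincreasing step sizes $\eta_t\in(0,1]$, MSG computes

$$
M_t'=M_t+\eta_tx_tx_t^T,\qquad M_{t+1}=\mathcal P(M_t'),
$$

where $\mathcal P$ is the Frobenius projection onto the feasible set of (2.1). We let $M_1$ be an arbitrary rank-$k$ projection. (Starting from the infeasible point $0$ would in general make the next iterate full rank.) Define

$$
k_t=\operatorname{rank}M_t,\qquad \bar k=\frac1T\sum_{t=1}^T\mathbb E\,k_t,\qquad \varepsilon_t=\langle C,M^*-M_t\rangle\in[0,1].
$$

The standard analysis, repeated in (3.3) below, bounds the average of $\mathbb E\,\varepsilon_t$ by

$$
\varepsilon=\frac{k}{\eta_TT}+\frac1{2T}\sum_{t=1}^T\eta_t. \tag{2.2}
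$$

A uniformly chosen iterate can be rounded to a rank-$k$ projection with the same expected objective (Warmuth and Kuzmin, 2008), so only the current iterate needs to be stored.

Our bounds depend on the spectrum through a water-filling level. Put

$$
f_n(\theta)=\sum_{j\le n}(\theta-\lambda_j)_+,
$$

and let $\theta(\varepsilon)$ be the unique $\theta\ge\lambda_k$ with $f_k(\theta)=\varepsilon$. Since $\theta-\lambda_k\le f_k(\theta)\le k\theta$ and $f_k(2\theta)\ge2f_k(\theta)$, we have

$$
\max\{\lambda_k,\varepsilon/k\}\le\theta(\varepsilon)\le\lambda_k+\varepsilon,\qquad \theta(2\varepsilon)\le2\theta(\varepsilon). \tag{2.3}
$$

## 3 One step of MSG

### 3.1 The shift and the drained mass

The projection keeps the eigenvectors of $M_t'$, shifts all eigenvalues by a common amount, and clips them to $[0,1]$ (Arora et al., 2013, Lemma 3.2). Each ordered eigenvalue of $M_t'$ is at least the corresponding eigenvalue of $M_t$, so clipping alone leaves trace at least $k$. The shift can therefore be taken downward. We write it as $\eta_ts_t$, with $s_t\ge0$ as small as possible. Then

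$$
\frac{M_{t+1}-M_t}{\eta_t}=x_tx_t^T-s_tI+A_t-B_t, \tag{3.1}
$$

where $\eta_tA_t=(\eta_ts_tI-M_t')_+$ and $\eta_tB_t=(M_t'-(1+\eta_ts_t)I)_+$. Both matrices are positive semidefinite, with $A_tM_{t+1}=0$ and $B_tM_{t+1}=B_t$.

For $a\ge0$, let $N_t(a)$ and $N_t'(a)$ count the eigenvalues of $M_t$ and $M_t'$ that are strictly greater than $a$. Thus $N_t(0)=k_t$ and $\int_0^1N_t=k$. Define the *drained mass*

$$
q_t=\operatorname{tr}(s_tI-A_t)=\frac1{\eta_t}\int_0^{\eta_ts_t}N_t'(a)\,da.
$$

This is the trace removed by the shift, in units of the step size. We write $\mathbb E_t$ for expectation given $x_1,\dots,x_{t-1}$.

**Lemma 3.1.** *For every $t$:*

*(a) $N_t\le N_t'\le N_t+1$, and $N_{t+1}(a)=N_t'(a+\eta_ts_t)$ for $0\le a<1$. In particular, $k_{t+1}\le k_t+1$.*

*(b) $s_tk_{t+1}\le q_t\le s_t(k_t+1)$.*

*(c) $q_t=\|x_t\|^2-\operatorname{tr}B_t\le1$, and $\mathbb E_t\,q_t\ge L^*/(1+\eta_t)$.*

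*(d) For every feasible $P$,*

$$
\|M_{t+1}-P\|_F^2+2\eta_t\big(\langle A_t,P\rangle+\langle B_t,I-P\rangle\big)\le\|M_t-P\|_F^2+2\eta_t\langle x_tx_t^T,M_t-P\rangle+\eta_t^2. \tag{3.2}
$$

*Proof.* Part (a) follows from interlacing for rank-one updates and the form of the projection. It gives $k_{t+1}\le N_t'\le k_t+1$ on $[0,\eta_ts_t]$, which proves (b).

The identity in (c) is the trace of (3.1). For the expectation, drop the index $t$ and put $G=I-M$. We claim that $q\ge x^TGx/(1+\eta)$. This is clear if $B=0$. Otherwise, by interlacing, $M'$ has exactly one eigenvalue above $1$. Call it $1+u$, so that $0<u\le\eta$ and $\eta\operatorname{tr}B\le u$. Its eigenvector $w$ satisfies $(G+uI)w=\eta x(x^Tw)$, and hence $\eta\,x^T(G+uI)^{-1}x=1$. Therefore

$$
q\ge\|x\|^2-\frac u\eta=x^TG(G+uI)^{-1}x\ge\frac{x^TGx}{1+\eta}.
$$

Finally, $\mathbb E_t[x^TGx]=\langle C,I-M\rangle\ge L^*$.

For (d), let $Z=M_t'-M_{t+1}=\eta_t(s_tI-A_t+B_t)$. Since $M_{t+1}$ and $P$ have the same trace,

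$$
\langle Z,M_{t+1}-P\rangle=\eta_t\big(\langle A_t,P\rangle+\langle B_t,I-P\rangle\big).
$$

The left side of (3.2) thus equals $\|M_t'-P\|_F^2-\|Z\|_F^2$. Expanding $\|M_t'-P\|_F^2$ completes the proof. ∎

Take $P=M^*$ in (3.2), divide by $2\eta_t$, and sum by parts using $\|M_t-M^*\|_F^2\le2k$. This gives

$$
\frac1T\sum_{t=1}^T\mathbb E\big[\varepsilon_t+\langle A_t,M^*\rangle+\langle B_t,I-M^*\rangle\big]\le\varepsilon. \tag{3.3}
$$

All three terms are nonnegative. The first will give our upper bound on the rank, and the other two our lower bound.

### 3.2 Suboptimality and the spectrum

A nearly optimal iterate has little mass outside its leading eigenvalues.

**Lemma 3.2.** *For every $\theta\ge\lambda_k$,*

$$
\int_0^1\big(N_t(a)-1/\theta\big)_+\,da\le\frac{\varepsilon_t+f_k(\theta)}{\theta}. \tag{3.4}
$$

*If $\lambda_k>\lambda_{k+1}$, then also*

$$
\int_0^1\big(N_t(a)-k\big)_+\,da\le\frac{\varepsilon_t}{\lambda_k-\lambda_{k+1}}. \tag{3.5}
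$$

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $M_t$. By von Neumann's trace inequality and $\sum_j\sigma_j=k$,

$$
\varepsilon_t+f_k(\theta)\ge\sum_{j\le k}(\lambda_j-\theta)_++\sum_j\sigma_j(\theta-\lambda_j)\ge\sum_j\sigma_j(\theta-\lambda_j)_+.
$$

The second inequality holds because $\sigma_j\le1$, and $\lambda_j>\theta$ is possible only for $j\le k$. The last sum equals $\int_0^1f_{N_t(a)}(\theta)\,da$.

Since $\operatorname{tr}C\le1$, we have $f_n(\theta)\ge(n\theta-1)_+$, which gives (3.4). For (3.5), take $\theta=\lambda_k$ and use $f_n(\lambda_k)\ge(n-k)_+(\lambda_k-\lambda_{k+1})$. ∎

The lemma does not yet bound the rank, because a small mass can be spread over arbitrarily many eigenvalues.

## 4 The rank of the iterates and the cost of MSG

Our main result uses the step size prescribed by Arora et al.

**Theorem 1.** *Run MSG for $T\ge36k/(L^*)^2$ iterations with constant step size $\eta=\sqrt{k/T}$, so that $\varepsilon=\frac32\sqrt{k/T}$. Then*

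$$
\frac{(L^*)^2}{8\,\theta(\varepsilon)}-1\;\le\;\bar k\;\le\;\frac{11}{L^*\,\theta(\varepsilon)}.
$$

*In particular, $\bar k\le\frac{11}{L^*}\min\{1/\lambda_k,\;k/\varepsilon\}$ in every dimension.*

We prove the two inequalities in the next two subsections.

### 4.1 The upper bound

Consider the potential

$$
\Psi_t=\int_0^1N_t(a)^2\,da.
$$

A sample raises each count $N_t(a)$ by at most one. The shift removes mass at the lowest levels, where the count is largest. When there are many small eigenvalues, the second effect dominates. Related quadratic functionals serve as Lyapunov functions for bandwidth-sharing queues (Paganini et al., 2012), where residual job sizes play the role of the eigenvalues.

**Lemma 4.1.** *For a constant step size $\eta$, every $m\ge0$ and every sample sequence,*

$$
\sum_{t=1}^Tq_tk_t\le(2m+1)T+\frac2\eta\sum_{t=1}^T\int_0^1(N_t-m)_+.
$$

*Proof.* Let $E_t$ be the set of $a\in[0,1+\eta s_t]$ at which $N_t'(a)=N_t(a)+1$. Elsewhere on this interval the two counts agree. Over the interval, $N_t'$ integrates to $\eta q_t+k$ and $N_t$ integrates to $k$. Hence $E_t$ has measure $\eta q_t$. By Lemma 3.1(a),

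$$
\Psi_{t+1}-\Psi_t=\int_{E_t}(2N_t+1)-\int_0^{\eta s_t}(N_t')^2.
$$

In the first integral use $N_t\le m+(N_t-m)_+$, and in the second use $N_t'\ge k_{t+1}$. This yields

$$
\Psi_{t+1}-\Psi_t\le(2m+1)\eta q_t+2\int_0^1(N_t-m)_+-\eta q_tk_{t+1}.
$$

We have $\Psi_1=k^2$, and $\Psi_{T+1}\ge k^2$ by Jensen's inequality. Summing over $t$ gives

$$
\sum_tq_t(k_{t+1}-1)\le2m\sum_tq_t+\frac2\eta\sum_t\int_0^1(N_t-m)_+.
$$

It remains to replace $k_{t+1}-1$ by $k_t$. The numbers $k_t+1-k_{t+1}$ are nonnegative, and their sum is $T+k-k_{T+1}\le T$. Since $q_t\le1$, it follows that $\sum_tq_t(k_t+1-k_{t+1})\le T$. Add this to the previous display and use $\sum_tq_t\le T$. ∎

The rank $k_t$ is determined before $x_t$ is drawn. Taking expectations and applying Lemma 3.1(c), we obtain

$$
\bar k\le\frac{1+\eta}{L^*}\left(2m+1+\frac2{\eta T}\sum_{t=1}^T\mathbb E\int_0^1(N_t-m)_+\right). \tag{4.1}
$$

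*Proof of the upper bound in Theorem 1.* Let $\theta=\theta(\varepsilon)$ and $m=1/\theta$. By (3.3) and (3.4), the expression in parentheses in (4.1) is at most

$$
\frac2\theta+1+\frac{4\varepsilon}{\eta\theta}=\frac8\theta+1.
$$

The assumption on $T$ gives $\eta\le1/6$ and $\varepsilon\le L^*/4$. Thus $\theta\le\lambda_k+L^*\le1$, and $\bar k\le\frac76\cdot\frac9{L^*\theta}\le\frac{11}{L^*\theta}$. ∎

### 4.2 The lower bound

The shift acts as a Lagrange multiplier for the trace constraint, so on average it cannot greatly exceed $\theta(\varepsilon)$. It must still drain about $L^*$ per iteration, which requires many nonzero eigenvalues. Below, a bar denotes the expected average over $t\le T$.

**Lemma 4.2.** *For any nonincreasing step sizes, with $\varepsilon$ as in (2.2),*

$$
\lambda_{k+1}-2\varepsilon\le\bar s\le\theta(2\varepsilon),\qquad|\bar q-L^*-k\bar s|\le2\varepsilon,\qquad\bar k+1\ge\frac{(L^*-2\varepsilon)_+^2}{\theta(2\varepsilon)}.
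$$

*Proof.* Averaging (3.1) gives

$$
\Delta=C-\bar sI+\bar A-\bar B,\qquad\text{where }\Delta=\frac1T\sum_t\mathbb E\,\frac{M_{t+1}-M_t}{\eta_t}. \tag{4.2}
$$

For any orthogonal projection $P$ we have $\langle P,M_t\rangle\in[0,k]$. Summation by parts therefore gives $|\langle P,\Delta\rangle|\le k/(\eta_TT)\le\varepsilon$. By (3.3),

$$
b:=\langle\bar A,M^*\rangle+\langle\bar B,I-M^*\rangle\in[0,\varepsilon].
$$

Let $P\preceq M^*$ project onto the eigenvectors of $C$ with $j\le k$ and $\lambda_j<\bar s$. Then

$$
f_k(\bar s)=\langle P,\bar sI-C\rangle=\langle P,\bar A-\bar B-\Delta\rangle\le2\varepsilon,
$$

so $\bar s\le\theta(2\varepsilon)$. If instead $P\preceq I-M^*$ projects onto the $(k+1)$st eigenvector, then $\lambda_{k+1}-\bar s=\langle P,\Delta-\bar A+\bar B\rangle\le2\varepsilon$.

Next, Lemma 3.1(c) gives $\bar q=\operatorname{tr}C-\langle\bar B,M^*\rangle-\langle\bar B,I-M^*\rangle$. Substituting (4.2) for the first occurrence of $\bar B$,

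$$
\bar q=L^*+k\bar s-b+\langle M^*,\Delta\rangle.
$$

This proves the second claim.

Finally, $q_t\le1$ and $q_t\le s_t(k_t+1)$ imply $q_t\le\sqrt{s_t(k_t+1)}$. By Cauchy–Schwarz, $\bar q^{\,2}\le\bar s(\bar k+1)$. The third claim now follows from the first two. ∎

The lower bound in Theorem 1 follows from $\varepsilon\le L^*/4$ and (2.3). This completes the proof of the theorem.

### 4.3 Exact values

The same lemmas give sharper statements in the limit. By Lemma 3.1(b), the ratio $\bar q/\bar s$ is a shift-weighted average of numbers between $k_{t+1}$ and $k_t+1$. We call it the *shift-weighted rank*.

**Theorem 2.** *(a) Fix the distribution and let $\varepsilon\to0$. Then*

$$
k+\frac{L^*}{\lambda_k}-o(1)\le\frac{\bar q}{\bar s}\le k+\frac{L^*}{\lambda_{k+1}}+o(1).
$$

*(b) Consider a sequence of problems with $L^*\to1$ and $\lambda_{k+1}/\lambda_k\to0$. Use constant step sizes with $\eta/\lambda_k\to0$ and $\eta^2T/k\to\infty$. Then*

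$$
\bar k=\frac{1+o(1)}{\lambda_k}.
$$

*Proof.* Part (a) follows from Lemma 4.2 and (2.3), since $L^*>0$ implies $\lambda_{k+1}>0$.

For (b), note that $2\varepsilon/\eta=1+2k/(\eta^2T)\to1$ and $k\lambda_k\le1-L^*\to0$. Lemma 4.2 gives the first inequality below. The second follows from (4.1) with $m=k$, together with (3.3) and (3.5):

$$
\frac{(L^*-2\varepsilon)_+^2}{\lambda_k+2\varepsilon}-1\le\bar k\le\frac{1+\eta}{L^*}\left(2k+1+\frac{2\varepsilon/\eta}{\lambda_k-\lambda_{k+1}}\right).
$$

Both sides are $(1+o(1))/\lambda_k$. ∎

So even a large eigengap does not bring the rank down to $k$. As a check on (a), the simulation of Arora et al. has $d=32$, $k=4$ and $\lambda_j\propto1.1^{-j}$. Our interval is then approximately $[13.3,\,14.2]$, and they report a rank of about $15$.

### 4.4 A bound on every iterate

Memory depends on the largest rank. We bound it for the decreasing step sizes used in the experiments of Arora et al., truncated at one:

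$$
\eta_t=\min\{1,\alpha/\sqrt t\},\qquad\sqrt k\le\alpha\le\sqrt T. \tag{4.3}
$$

Fix $\delta\in(0,1)$ and put $\ell=\log(4T/\delta)$. We need a last-iterate bound of the kind proved by Shamir and Zhang (2013) in expectation and by Harvey et al. (2019) with high probability.

**Lemma 4.3.** *Under (4.3), with probability at least $1-\delta/2$, we have $\varepsilon_t\le24\ell^2\eta_t$ for all $t\le T$.*

*Proof.* See Appendix A. ∎

**Theorem 3.** *There is an absolute constant $c_0$ such that, under (4.3), with probability at least $1-\delta$,*

$$
\max_{t\le T}k_t\le\frac{c_0\,\ell^2}{L^*\,\theta(\eta_T)}.
$$

*Proof.* Let $\theta=\theta(\eta_T)$ and $W=\lceil400\ell^2/(L^*\theta)\rceil$. We have $k\theta\le\operatorname{tr}C+f_k(\theta)\le2$. Therefore $k\le W$, $WL^*\ge6\ell$ and $W\le402\ell^2/(L^*\theta)$.

Since $q_t\in[0,1]$ and $\mathbb E_tq_t\ge L^*/2$, convexity gives $\mathbb E_te^{-q_t}\le e^{-0.3L^*}$. Hence a sum of $W$ consecutive $q_t$ falls below $WL^*/8$ with probability at most $e^{-WL^*/6}\le\delta/(4T)$. With probability at least $1-\delta$, this happens for no such window and the conclusion of Lemma 4.3 holds. On this event we show by induction that $k_t<4W$.

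For $t\le2W$, we have $k_t\le k+t-1<4W$. For $t>2W$, put $u=t-W$. By Lemma 3.1(b) and the induction hypothesis, the total shift since time $u$ satisfies

$$
a:=\sum_{j=u}^{t-1}\eta_js_j\ge\frac{\eta_t}{4W}\sum_{j=u}^{t-1}q_j\ge\frac{\eta_tL^*}{32}.
$$

Iterating Lemma 3.1(a) gives $k_t\le W+N_u(a)$. Since $u\ge t/2$, we have $\eta_u\le\sqrt2\,\eta_t$, and thus $\varepsilon_u+\eta_T\le35\ell^2\eta_t$. The function $N_u$ is nonincreasing and vanishes on $[1,\infty)$, so (3.4) yields

$$
N_u(a)\le\frac1\theta+\frac{\varepsilon_u+\eta_T}{\theta a}\le\frac{1121\,\ell^2}{L^*\theta}<3W.
$$

Hence $k_t<4W$. ∎

This also determines the cost $d\sum_tk_t^2$ by which Arora et al. measure runtime. Take $\alpha=\sqrt k$, so that $T\asymp k/\varepsilon^2$, and suppose that $\varepsilon\le L^*/4$. For constant $L^*$, the cost is

$$
\frac{dk}{\varepsilon^2\,\theta(\varepsilon)^2}
$$

up to logarithmic factors. Theorem 3 gives the upper bound with high probability. Lemma 4.2 and Jensen's inequality give the lower bound in expectation. The cost is thus linear in $d$. It is of order $dk/(\varepsilon\lambda_k)^2$ when $\varepsilon\le\lambda_k$, and of order $dk^3/\varepsilon^4$ when $\lambda_1\le\varepsilon/k$.

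## 5 Capped MSG

Capped MSG adds the constraint $\operatorname{rank}M\le K$ to (2.1) and projects onto the resulting nonconvex set. The projection keeps the $K$ largest eigenvalues, then shifts and clips them. In this section, $\varepsilon_t$ refers to the capped iterates.

### 5.1 A sufficient cap

**Theorem 4.** *Let $T\ge k$ and $\kappa=c_0\log^2(4T^2)/(KL^*)$. Run capped MSG with step sizes (4.3).*

*(a) If $\kappa\le\lambda_k$ and $\alpha=\sqrt k$, then*

$$
\frac1T\sum_t\mathbb E\,\varepsilon_t\le3\sqrt{k/T}.
$$

*(b) For any spectrum, if $k\kappa\le1$ and $\alpha=\max\{\sqrt k,\,k\kappa\sqrt T\}$, then*

$$
\frac1T\sum_t\mathbb E\,\varepsilon_t\le3\sqrt{k/T}+\frac{c_0\,k\log^2(4T^2)}{KL^*}.
$$

*Proof.* In both cases (2.3) gives $\theta(\eta_T)\ge\kappa$. By Theorem 3 with $\delta=1/T$, all uncapped iterates have rank at most $K$, except with probability $1/T$.

If the unique projection onto the feasible set of (2.1) has rank at most $K$, it is also the projection onto the capped set. So the two algorithms coincide outside the exceptional event. The expected average suboptimality is therefore at most $\varepsilon+1/T$. Finally, (2.2) gives $\varepsilon\le\sqrt{k/T}+\alpha/\sqrt T$. ∎

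Any positive lower bound on $L^*$ can be used in its place.

### 5.2 A necessary cap

Neither part of Theorem 4 can be improved by more than logarithmic factors in $K$. A small cap keeps the shift large, and a large shift erases a weak direction before it can accumulate mass.

**Theorem 5.** *Let $h=2\log(8T)$ and $K\ge\max\{k,h\}$. In sufficiently high dimension, for any given $M_1$, there is a distribution with $L^*\ge63/64$ and*

$$
\lambda_1=\dots=\lambda_k=\frac1{64Kh}
$$

*with the following property. For any step sizes satisfying $\eta_t\le(1+1/t)\eta_{t+1}$, capped MSG has*

$$
\mathbb E\,\varepsilon_t\ge\frac{k\lambda_k}5=\frac{k}{640K\log(8T)}\qquad\text{for every }t\le T.
$$

*Here ties in the projection are broken along the coordinate axes of the construction.*

The step-size condition covers constant steps and (4.3). On this distribution the algorithm loses a fifth of the optimal variance, over a horizon that may be exponential in $K$.

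*Proof.* Choose coordinates in which $M_1$ is diagonal. In its kernel, select $k$ *signal* coordinates and $D$ *noise* coordinates. With probability $p=1/(64K)$ each, the sample is a signal basis vector divided by $\sqrt h$. Otherwise it is a uniformly random noise basis vector. Put $\lambda=p/h$ and take $D\ge\max\{4T^2,5/\lambda\}$. The spectrum is then as claimed, and a noise coordinate repeats within $T$ steps with probability at most $1/8$.

All iterates are diagonal. All shifts are nonnegative, because the $K$ largest eigenvalues of $M_t'$ dominate those of $M_t$. Fix a signal coordinate $i$, and let $y_t=(M_t)_{ii}/\eta_t$.

Suppose that $0<y_t\le1/2$ and a new noise coordinate arrives. If the cap deletes an entry, that entry is at most $(M_t)_{ii}\le\eta_t/2$. So at most $K$ entries remain, each at most $1$, with sum at least $k+\eta_t/2$. The shift is therefore at least $\eta_t/(2K)$.

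Consequently, when $t\ge16K$, $y_t\le1/2$ and no noise coordinate has repeated,

$$
y_{t+1}\le(y_t+\xi_t)_+,\qquad\xi_t=\frac{\mathbf 1\{x_t\text{ is signal }i\}}h-\frac{\mathbf 1\{x_t\text{ is noise}\}}{2K}+\frac1{16K}.
$$

The last term accounts for the ratio $\eta_t/\eta_{t+1}$, using $y_t+1/h\le1$. Since $1\le h\le K$ and noise has probability at least $1/2$,

$$
\log\mathbb E\,e^{h\xi_t}\le\frac h{16K}+2p-\frac12\big(1-e^{-h/(2K)}\big)\le\frac h{16K}+\frac1{32K}-\frac{3h}{16K}<0.
$$

Apply the maximal inequality for nonnegative supermartingales from each starting time. The probability that some sum of consecutive $\xi_t$, with $t\le T$, exceeds $1/2$ is at most $Te^{-h/2}=1/8$. The probability that signal $i$ appears in the first $16K$ steps is at most $1/4$.

With probability at least $1/2$, neither of these events occurs and no noise coordinate repeats. Then $y_t=0$ up to time $16K$, and the recursion keeps $y_t\le1/2$ up to time $T$. Hence $\mathbb E[1-(M_t)_{ii}]\ge1/4$.

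Every nonsignal coordinate has variance at most $1/D\le\lambda/5$. Therefore $\varepsilon_t\ge\frac{4\lambda}5\sum_i(1-(M_t)_{ii})$, where the sum runs over the signal coordinates. Taking expectations proves the claim. ∎

## 6 Conclusions

For constant $L^*$, the average rank of MSG is of order $1/\theta(\varepsilon)$ on every distribution in the unit ball. Its memory and runtime are therefore linear in the dimension, although it does not store less than Oja's method. Up to logarithmic factors, the cap needed in the worst case to preserve its rate is $1/\lambda_k$. This can be far larger than the value $K=k+1$ originally recommended.

Our bounds do not determine the dependence on $L^*$ when it is small. In that regime, Theorem 2(a) still locates the shift-weighted rank, but the upper and lower bounds on the ordinary average differ by powers of $L^*$. The logarithmic gap between Theorems 4 and 5 also remains.

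## A Proof of Lemma 4.3

As in Shamir and Zhang (2013), we use earlier iterates as comparators.

Fix integers $t/2\le u\le t\le T$ and $P\in\{M^*,M_u\}$. Put $n=t-u+1$ and $\varepsilon_P=\langle C,M^*-P\rangle$. For $u\le i\le t+1$, define

$$
X_i=\|M_i-P\|_F^2+2\sum_{j=u}^{i-1}\eta_j(\varepsilon_j-\varepsilon_P),
$$

and stop this process at the first $i$ with $\varepsilon_i<\varepsilon_P$. The stopped process is nonnegative. Before it stops, $X_i\ge\|M_i-P\|_F^2$, and (3.2) gives

$$
X_{i+1}\le X_i+\eta_i^2+2\eta_i\langle x_ix_i^T-C,M_i-P\rangle.
$$

Conditionally on the past, the inner product has mean zero and lies in an interval of length $2\sqrt{X_i}$. By Hoeffding's lemma, for every $a>0$,

$$
\mathbb E_i\,e^{aX_{i+1}}\le\exp\big((a+2a^2\eta_u^2)X_i+a\eta_u^2\big).
$$

This inequality also holds after stopping.

Set $a_i=1/(2\eta_u^2(n+i-u))$, so that $a_{i+1}+2\eta_u^2a_{i+1}^2\le a_i$. Iterating the last display,

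$$
\mathbb E_u\exp\left(\frac{X_{t+1}}{4n\eta_u^2}\right)\le\exp\left(\frac{X_u}{2n\eta_u^2}+\frac12\right).
$$

Apply Markov's inequality with failure probability $\delta/(4T^2)$, and use $\frac12+\log(4T^2/\delta)\le2\ell$ and $\eta_u^2\le2\eta_t^2$. This gives $X_{t+1}\le2X_u+16n\eta_t^2\ell$.

There are at most $2T^2$ choices of $(u,t,P)$. So with probability at least $1-\delta/2$, every choice for which $\varepsilon_j\ge\varepsilon_P$ throughout $u\le j\le t$ satisfies

$$
\sum_{j=u}^t(\varepsilon_j-\varepsilon_P)\le\frac{\|M_u-P\|_F^2}{\eta_t}+8n\eta_t\ell. \tag{A.1}
$$

Work on this event and fix $t$. If $\eta_t=1$, the lemma is trivial. Otherwise $t\ge2$ and $t\eta_t^2\ge k$. Let $2^p$ be the largest power of two not exceeding $t/2$. For $0\le i\le p$, let $\mu_i$ be the minimum of $\varepsilon_j$ over $t-2^i<j\le t$.

Applying (A.1) to the longest of these windows with $P=M^*$,

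$$
\mu_p\le\frac{8k}{t\eta_t}+8\eta_t\ell\le16\eta_t\ell.
$$

For $i<p$, let $u$ attain $\mu_{i+1}$. If $u>t-2^i$, then $\mu_i=\mu_{i+1}$. Otherwise (A.1) applies with $P=M_u$ and gives

$$
2^i(\mu_i-\mu_{i+1})\le8\cdot2^{i+1}\eta_t\ell.
$$

In either case $\mu_i-\mu_{i+1}\le16\eta_t\ell$. Since $p+1\le\log_2t\le\frac32\ell$, we conclude that

$$
\varepsilon_t=\mu_0\le16(p+1)\eta_t\ell\le24\ell^2\eta_t.\qquad∎
$$
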